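\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}
\title{Optimal Error Correcting Delivery Schemes for Coded Caching with Errors in the Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karat, Thomas and Rajan found an optimal linear error correcting delivery scheme for the Chen--Fan--Letaief (CFL) prefetching, assuming that the caches are filled without error. We ask what delivery costs when cached packets may also be wrong. Errors are adversarial and affect whole packets, and our schemes use large fields and packets. For CFL prefetching we find the minimum number of transmissions for every demand, whether the two phases have separate error bounds or share one. For uncoded prefetching with separate bounds we find the minimum peak rate exactly, and the minimum average rate to within one transmission, for all numbers of files and users and all cache sizes. We also give a single scheme in which any cached packets worth $M'$ files and any transmissions worth $R'$ files suffice whenever $M'(1+R')$ is at least the number of files. It shows that concatenation and scalar linear codes can both lose a factor approaching two when it is not known which phase will be attacked.
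\end{abstract}

\section{Introduction}
In coded caching \cite{MaN}, a server with $N$ files is connected by a shared link to $K$ users, each with a cache of $M$ files. The caches are filled in a placement phase, before the demands are known. In the delivery phase the server broadcasts enough for every user to recover the file it requests. The optimal rates are known when the prefetching is uncoded \cite{WTP,YMA}. Coded prefetching can do better: for $N\le K$ and $M=1/K$, the CFL scheme \cite{CFL} has the least possible peak rate.

Karat, Thomas and Rajan studied errors on the shared link, for symmetric batch prefetching in \cite{KTR1} and for CFL prefetching in \cite{KTR2}. Using bounds for error correcting index codes \cite{DSC,ByC}, they showed that the best linear scheme concatenates the usual delivery with a classical code. The same was later shown for decentralized prefetching \cite{KaR} and shared caches \cite{KDTR}. The model of \cite{KTR2} takes the placement to be error-free, since it can be repeated at little cost. However, a cache can also be damaged while it waits to be used. Neither the user nor the server then knows which cached packets can be trusted to cancel interference.

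The closest earlier work known to us is that of Kim and No \cite{KiN}, who give a min-rank description and bounds for scalar linear index codes with erroneous uncoded side information. In \cite{GhN} the receivers correct noisy copies of the messages they demand, and in \cite{GKN} the server updates the cached parts of a file that has changed in unknown places. In blind index coding \cite{KMA} the sender knows only the distribution of the side information. These works do not determine the delivery rate of a caching system with corrupted caches.

This paper studies that rate. Its contributions are the following, with all schemes using a sufficiently large field and a suitable packet size.
\begin{itemize}
\item For CFL prefetching, the minimum number of transmissions is found for every demand, under separate or shared error bounds. No prefetching with the same cache size has a smaller peak rate (Section \ref{sec:cfl}).
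\item For uncoded prefetching and separate error bounds, the minimum peak rate is found exactly and the minimum average rate to within one transmission. One prefetching attains these values for all error bounds. With it, the server gains nothing by learning which cached packets have been erased (Section \ref{sec:unc}).
\item A scheme is given that lets each user trade cached packets against transmissions. If $N\ge K^2$ and each cache, less twice its largest number of errors, still has room for half the library, then its peak length is optimal among all schemes up to a factor $1+2/K$ and one transmission. On a family of examples it is exactly optimal, while concatenated schemes and scalar linear schemes are asymptotically twice as long (Section \ref{sec:gen}).
\end{itemize}

We write $[K]=\{1,\ldots,K\}$, and $|x|$ for the Hamming weight of $x$. The field $\Fq$ has characteristic two. A codeword of a maximum distance separable (MDS) code of dimension $\nu$ is determined by any $\nu$ of its coordinates. Such codes exist for all lengths up to $q$.

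\section{Preliminaries and Background}
\subsection{Coded Caching with Errors in Both Phases}
A \emph{packet} is a vector of $s$ symbols of $\Fq$. The \emph{library} consists of files $X_1,\ldots,X_N$ of $F$ packets each. A prefetching $\cM$ gives each user $L$ packets, which are functions of the library. We assume $1\le L<NF$ and put $M=L/F$. For a demand $\bd\in[N]^K$, with $N_e(\bd)$ distinct entries, the server makes $n$ transmissions of one packet each. We call $n$ the length and $n/F$ the rate. Encoders and decoders may be nonlinear unless stated otherwise.

An error replaces a packet by an arbitrary packet. An \emph{error set} $\cE$ is a finite nonempty set of pairs of nonnegative integers, closed under decreasing either entry. A scheme \emph{corrects} $\cE$ if user $k$ recovers $X_{d_k}$ whenever $i$ of its cached packets and $j$ of its received transmissions are in error, with $(i,j)\in\cE$. Different users may see different errors. The main cases are \emph{separate bounds} and a \emph{shared bound}:
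\begin{align*}
\cE_{\delta_1,\delta_2}&=\{(i,j): i\le\delta_1,\ j\le\delta_2\},\\
\cE_{\delta}&=\{(i,j): i+j\le\delta\}.
\end{align*}
The model of \cite{KTR1,KTR2} is $\cE_{0,\delta}$. Let $n^*(\cM,\bd,\cE)$ be the least length that corrects $\cE$. The peak rate and the average rate of $\cM$ are the maximum and the mean of $n^*/F$ over all demands.

Let $\cE^+=\{(a,b)\in\cE+\cE: a\le L\}$, and let $a_0$, $b_0$ and $e_0$ be the maxima of $a$, $b$ and $a+b$ on $\cE^+$. Errors reduce to erasures in the usual way. Erasing $b>n$ transmissions means erasing all of them.

\begin{lem}\label{lem:erase}
A scheme corrects $\cE$ if and only if, for every $(a,b)\in\cE^+$, every user can decode after any $a$ of its cached packets and any $b$ transmissions are erased.
\end{lem}
\begin{IEEEproof}
Suppose two libraries differ in $a$ cached packets of user $k$ and in $b$ transmissions. Errors from $\cE$ can make them look alike to this user exactly when $(a,b)\in\cE^+$. Both conditions say that any two such libraries agree in $X_{d_k}$.
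\end{IEEEproof}

A scheme is \emph{concatenated} if it consists of a scheme that corrects the cache errors of $\cE$ over a noiseless link, followed by a classical code of minimum distance at least $b_0+1$. Such a scheme tolerates $a_0$ cache erasures and $b_0$ link erasures at the same time. A scheme is \emph{scalar linear} if $s=1$ and both prefetching and delivery are linear over $\Fq$, as in \cite{KTR2}.

\subsection{The Generalized Independence Bound}
We use the following form of the $\alpha$-bound of \cite{DSC,ByC}.

\begin{lem}\label{lem:alpha}
Let $(a,b)\in\cE^+$ and erase $a$ packets from each cache. Let $U$ be a set of at least two libraries. Suppose that for any two of them, some user has the same surviving packets under both and requests a file in which they differ. Then
\[ n^*(\cM,\bd,\cE)\ge b+\frac{\log_q|U|}{s}. \]
\end{lem}
\begin{IEEEproof}
Erase $b$ transmissions. By Lemma \ref{lem:erase}, the remaining ones must distinguish all members of $U$.
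\end{IEEEproof}

For linear prefetching, the largest dimension of a subspace $U$ with this property is the generalized independence number of the index coding problem left after the cache erasures.

\subsection{Prefetching Schemes and Error-Free Bounds}
Let $2\le N\le K$ and $F=KL$. In the CFL prefetching $\cM_{\text{CFL}}$, the packets of $X_i$ are labelled $X_{i,k,l}$ with $k\in[K]$ and $l\in[L]$, and user $k$ stores
\[ Y_{k,l}=X_{1,k,l}+\cdots+X_{N,k,l},\qquad l\in[L]. \]
The versions in \cite{CFL,KTR2} have $L=1$ for $N=K$ and $L=N$ for $N<K$. We allow any $L$.

A prefetching is \emph{uncoded} if each cache is a set of distinct file symbols, arranged in any way into $L$ packets and padded with zeros if necessary.

\begin{lem}[from \cite{WTP,YMA,YMA2}]\label{lem:known}
Let $K\ge2$ and $\tau=KM/N$. An error-free scheme has peak rate at least $(K-\tau)/(\tau+1)$ in each of these cases:
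\begin{enumerate}
\item $N\ge K$ and the prefetching is uncoded;
\item $N\ge K^2$ and $\tau\ge K/2$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
The function $(K-\tau)/(\tau+1)$ is convex, so it suffices to bound the rate below by its linear interpolation between integers. In the first case this is proved in \cite{WTP,YMA}.

In the second case put $j=\lceil\tau\rceil$. On $[j-1,j]$ the interpolation equals
\begin{equation}\label{eq:line}
\frac{2K-j+1}{j+1}-\frac{K(K+1)}{j(j+1)}\cdot\frac MN .
\end{equation}
For $j=K$ this is the cut-set bound $1-M/N$ of \cite{MaN}. For $\max\{1,K-N+1\}\le j<K$, Theorem 4 of \cite{YMA2} states that \eqref{eq:line} is a lower bound if $v+u(K-2j-1)/2\le0$, where $u=\lfloor (N-1)/(K-j)\rfloor$ and $v=N-u(K-j)$. The condition holds because $j\ge K/2$, $v\le K-j\le K/2$ and $u\ge K$.
\end{IEEEproof}

\section{Optimal Error Correcting Delivery for CFL Prefetching}\label{sec:cfl}
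For each requested file we fix one user requesting it and call that user its \emph{leader}. The scheme below adds a syndrome of each leader's cache to the CFL delivery. Whatever part of this syndrome a user can compute for itself is then used to protect the link.

\begin{exmp}
Take the instance $N=3$, $K=4$, $F=12$, $L=3$, $\bd=(1,2,3,1)$ of \cite{KTR2}, which needs $27$ transmissions without errors. Add two parity checks on the cache of each of the users $1,2,3$. User 4 derives its own checks from those of user 1, so $33$ packets correct one error in each cache. Concatenation raises the length to $35$ and corrects one link error as well.

Now suppose that each user sees only one error, in its cache or on the link. A user with $a\le2$ cache erasures already knows $2-a$ independent combinations of the $33$ packets. If the packets are suitably mixed, it can therefore lose $2-a$ transmissions. So $33$ transmissions are enough.
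\end{exmp}

For $\cE_{\delta_1,\delta_2}$ we have $a_0=\min\{2\delta_1,L\}$, $b_0=2\delta_2$ and $e_0=a_0+b_0$. For $\cE_\delta$ we have $a_0=\min\{2\delta,L\}$ and $b_0=e_0=2\delta$. In both cases $(a_0,e_0-a_0)\in\cE^+$.

\begin{thm}\label{thm:cfl}
Let $2\le N\le K$ and $M=1/K$, and let $\cE$ be $\cE_{\delta_1,\delta_2}$ or $\cE_\delta$. For all sufficiently large $q$, the length $n^*(\cM_{\text{CFL}},\bd,\cE)$ equals
\[
\begin{cases}
N_e(\bd)F+b_0 & \text{if } N_e(\bd)<N,\\
N(F-L)+(N-1)a_0+e_0 & \text{if } N_e(\bd)=N.
\end{cases}
\]
The second value is the least peak length over all prefetching schemes with $L$ packets per cache.
\end{thm}
\begin{IEEEproof}
First let $N_e(\bd)<N$. Sending the requested files through an MDS code with $b_0$ redundant packets achieves the stated length. For the converse, use the subspace $U$ of \cite{KTR2}: the requested files are arbitrary, one unrequested file equals their sum, and the other files are zero. All caches vanish on $U$, so Lemma \ref{lem:alpha} applies with $(0,b_0)$.

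Now let $N_e(\bd)=N$. Take any prefetching and erase $a_0$ packets from each cache. The surviving packets of the $N$ leaders are constant on some set $U$ of at least $q^{s(NF-N(L-a_0))}$ libraries. Every file is requested by a leader, so Lemma \ref{lem:alpha} with $(a_0,e_0-a_0)$ gives the stated lower bound. The second value in the theorem is at least the first, since $NL\le F$ and $b_0\le e_0$. Thus only its achievability remains.

We describe the scheme for $s=1$; it is applied to each symbol of the packets. Write $k^*$ for the leader of $X_{d_k}$ and $Y_k=(Y_{k,1},\ldots,Y_{k,L})^T$. Let $H$ be an $a_0\times L$ matrix in which any $a_0$ columns are independent. Form a vector $z$ from
\begin{enumerate}
\item $X_{i,k,l}$, for all $k,l$ and all $i\ne d_k$;
\item $X_{d_k,k,l}+X_{d_k,k^*,l}$, for all $l$ and all non-leaders $k$;
\item $HY_k$, for all leaders $k$.
\end{enumerate}
Its length is
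\begin{align*}
D&=(N-1)KL+(K-N)L+Na_0\\
 &=N(F-L)+Na_0 .
\end{align*}
The vector $Y_k+Y_{k^*}$ is a linear function of parts 1 and 2. Hence $HY_k=A_kz$ for every user $k$, where $A_k$ has rank $a_0$ because it has an identity block in the columns of $HY_{k^*}$.

A user who knows $z$ can decode. It recovers up to $a_0$ erased packets from $HY_k$, and then obtains the packets $X_{d_k,k,l}$ from part 1. Part 2 gives $X_{d_k,k',l}$ whenever $d_{k'}=d_k$, and part 1 contains the rest of the file.

The server sends $Gz$, where $G$ is an $n\times D$ matrix and $n=D-a_0+e_0$. Suppose user $k$ loses $a$ cached packets and $b$ transmissions, with $(a,b)\in\cE^+$. The row vectors $v$ for which $vH$ vanishes on the erased positions form a space of dimension $a_0-a$, and the user knows $vA_kz$ for each of them. So it knows $z$ modulo a subspace of dimension $D-a_0+a\le n-b$. It finds $z$ if the surviving rows of $G$ are injective on that subspace. This holds whenever a certain minor, a nonzero polynomial in the entries of $G$, does not vanish. There are finitely many users and erasure patterns, so for large $q$ one matrix $G$ works for all of them.
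\end{IEEEproof}

For $2\delta\le L$ and $N_e(\bd)=N$, the sets $\cE_{\delta,0}$ and $\cE_\delta$ both require $N(F-L)+2N\delta$ transmissions. Thus a cache error costs $N$ times as much as a link error, but allowing the same errors to move to the link costs nothing more. A concatenated scheme for $\cE_\delta$ also corrects $\cE_{\delta,\delta}$, so it is at least $2\delta$ transmissions longer.

\section{Optimal Error Correcting Delivery for Uncoded Prefetching}\label{sec:unc}
In this section $\cE=\cE_{\delta_1,\delta_2}$ with $\delta_1\ge1$. Put
\[ a=\min\{2\delta_1,L\},\quad c=L-a,\quad h=\frac aL,\quad t=\frac{KM}{N}. \]
For integers $0\le\tau\le K$ and $1\le m\le K$, define
\begin{equation}\label{eq:rho}
\rho(\tau,m)=\sum_{i=1}^{m}\sum_{j=0}^{\tau}
\frac{\binom ij\binom{K-i}{\tau-j}}{\binom K\tau}\,h^j ,
\end{equation}
and interpolate linearly between integer values of $\tau$. At $h=0$ this formula is the error-free rate of \cite{YMA}. The identity $\sum_{i=0}^K\binom ij\binom{K-i}{\tau-j}=\binom{K+1}{\tau+1}$ gives, for integer $\tau$,
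\begin{equation}\label{eq:closed}
\rho(\tau,K)=\frac{K+1}{\tau+1}\,(1+h+\cdots+h^{\tau})-1 .
\end{equation}

\subsection{Interleaved Prefetching}
Let $\Omega_w$ be the set of vectors of weight $w$ in $\{0,1,\ldots,L\}^K$. For integer $t$, split each file into equal subfiles $X_{i,x}$, $x\in\Omega_t$. Packet $l$ of user $k$ consists of all $X_{i,x}$ with $i\in[N]$ and $x_k=l$. It holds a fraction $t/(KL)=1/(NF)$ of every file, so it has the right size. This is the prefetching of \cite{MaN}, with a particular division of each cache into packets.

For other $t$, split each file into two parts and use $\lfloor t\rfloor$ on one and $\lceil t\rceil$ on the other, in proportions that average to $t$. Packet $l$ is the union of its two parts. We choose $s$ so that the number of symbols in every subfile is a multiple of $L!$. The resulting prefetching $\cM_{\text{I}}$ does not depend on $\delta_1$ or $\delta_2$.

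\begin{exmp}
Let $N=K=2$, $F=L=3$, $\delta_1=1$ and $\bd=(1,2)$. Each file has six subfiles, indexed by $(l,0)$ and $(0,l)$ for $l\in[3]$. Each user must decode from any one of its three cached packets. Consider the array
\[ B(l,l')=X_{1,(0,l')}+X_{2,(l,0)},\qquad l,l'\in[3]. \]
If user 1 keeps packet $l$, it reads row $l$ and finds all $X_{1,(0,l')}$. Similarly user 2 reads one column. The server does not know which row and column are needed. However, the nine entries span a space of dimension five, so five subfiles convey the whole array. Sending also $X_{1,(1,0)}+X_{1,(l,0)}$ and $X_{2,(0,1)}+X_{2,(0,l)}$ for $l=2,3$ completes the delivery. The total is nine subfiles, or $3/2$ files, in agreement with \eqref{eq:closed} for $h=2/3$.
\end{exmp}

In general the transmitted arrays lie in codes whose check matrices are tensor products, as in Wolf's construction \cite{Wol}.

\begin{thm}\label{thm:int}
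For all sufficiently large $q$ and every demand $\bd$,
\[ n^*(\cM_{\text{I}},\bd,\cE_{\delta_1,\delta_2})
=\big\lceil F\rho(t,N_e(\bd))\big\rceil+2\delta_2 . \]
\end{thm}
\begin{IEEEproof}
Let the requested files be $X_1,\ldots,X_m$. Let $G_i$ be the set of users requesting $X_i$, with size $g_i$ and leader $k_i$. Assume first that $t$ is an integer, and put
\[ S_i=\{x\in\Omega_t: x_{k_1},\ldots,x_{k_i}\notin[c]\}. \]
A uniform element of $\Omega_t$ has a uniform support, and its nonzero entries lie outside $[c]$ independently with probability $h$. Therefore
\begin{equation}\label{eq:count}
\sum_{i=1}^m|S_i|=|\Omega_t|\,\rho(t,m).
\end{equation}

\emph{Lower bound.} Let every user keep the packets numbered by $[c]$. Let $U$ consist of the libraries that vanish outside the subfiles $X_{i,x}$ with $i\in[m]$ and $x\in S_i$. Take two members of $U$, and let $X_i$ be the first file in which they differ. They differ only in subfiles whose index lies in $S_i$, because $S_j\subseteq S_i$ for $j\ge i$. None of these subfiles is in a surviving packet of user $k_i$. By \eqref{eq:count}, $\dim U=sF\rho(t,m)$, and Lemma \ref{lem:alpha} with $(a,2\delta_2)$ gives the lower bound.

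We next construct a message of $sF\rho(t,m)$ symbols from which each user decodes with any $c$ of its cached packets. If $c=0$ then $\rho(t,m)=m$, and the requested files form such a message. Let $c\ge1$. We process the subfiles $c$ symbols at a time, so we may assume that each has exactly $c$ symbols.

\emph{Encoding.} Let $P_i(w)$ be the set of vectors of weight $w$ in $\{0,\ldots,L\}^{G_i}$. For any $k\in G_i$ and any $c$-subset $J$ of $[L]$, the number of $y\in P_i(w)$ with $y_k\in J$ is
\[ \nu_i(w)=c\binom{g_i-1}{w-1}L^{w-1}, \]
where $\nu_i(0)=\nu_i(g_i+1)=0$. Since $|P_i(w)|=\binom{g_i}{w}L^w$ and $a+c=L$, Pascal's identity gives
\begin{equation}\label{eq:pascal}
c\big(|P_i(w)|-\nu_i(w)\big)=\nu_i(w+1)+a\,\nu_i(w).
\end{equation}
Fix an MDS code $\cC_i(w)$ of dimension $\nu_i(w)$ with coordinates indexed by $P_i(w)$, and a check matrix $H_i(w)$ of full row rank.

From $X_i$ we form an array $B_{i,0}$ indexed by $\Omega_{t+1}$, and arrays $B_{i,1},\ldots,B_{i,a}$ indexed by $\Omega_t$. Write an index as $(y,z)$, where $y$ is its part on $G_i$ and $z$ is the rest. For each $z$ such that $w=t-|z|$ lies between $0$ and $g_i$, do the following.
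\begin{enumerate}
\item Regard the subfiles $X_{i,(y,z)}$, $y\in P_i(w)$, as $c$ words of length $|P_i(w)|$, and compute their syndromes under $H_i(w)$. By \eqref{eq:pascal} this gives $\nu_i(w+1)+a\nu_i(w)$ symbols.
\item Encode $\nu_i(w+1)$ of these symbols as a codeword of $\cC_i(w+1)$. Write it in $B_{i,0}$ at the positions $(y,z)$, $y\in P_i(w+1)$.
\item Encode the remaining symbols as $a$ codewords of $\cC_i(w)$. Write one in each of $B_{i,1},\ldots,B_{i,a}$, at the positions $(y,z)$, $y\in P_i(w)$.
\end{enumerate}
The only unfilled entries are those of $B_{i,0}$ with $y=0$, and we set them to zero. The message describes the arrays $B_j=\sum_{i=1}^m B_{i,j}$ for $0\le j\le a$.

\emph{Decoding.} Let user $k\in G_i$ keep the packets in a $c$-set $J$. Take a position $x$ with $x_k\in J$. For $i'\ne i$, the entry $B_{i',j}(x)$ depends only on subfiles whose indices agree with $x$ outside $G_{i'}$. As $k\notin G_{i'}$, all of these lie in packet $x_k$ of user $k$. The user therefore cancels these terms from $B_j(x)$ and learns $B_{i,j}(x)$.

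For each $z$, this reveals $\nu_i(w+1)$ coordinates of the codeword in step 2 and $\nu_i(w)$ coordinates of each codeword in step 3. By the MDS property the user recovers these codewords, and hence the syndromes in step 1. Its surviving packets also contain $\nu_i(w)$ coordinates of each word in step 1. These coordinates and the syndrome determine the word. So the user recovers $X_i$.

\emph{Size of the message.} For $v\in\{t,t+1\}$, partition $\Omega_v$ into the boxes $P_1(w_1)\times\cdots\times P_m(w_m)$ with $\sum_iw_i=v$. On a box, every line of $B_{i,j}$ in direction $i$ is a codeword of $\cC_i(w_i)$. Hence the restriction of $B_j$ to the box lies in the kernel of
\[ H_1(w_1)\otimes\cdots\otimes H_m(w_m). \]
This matrix has rank $\prod_i(|P_i(w_i)|-\nu_i(w_i))$, which is the number of $x$ in the box with $x_{k_i}\notin[c]$ for all $i$. Let $D_v$ be the number of $x\in\Omega_v$ with $x_{k_i}\in[c]$ for some $i$. Summing over the boxes, we see that $D_{t+1}+aD_t$ symbols describe all the arrays.

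Classify the vectors counted by $D_v$ according to the least $i$ with $x_{k_i}\in[c]$. For $v=t+1$, setting $x_{k_i}$ to zero is a $c$-to-one map from class $i$ onto $\{x\in S_i:x_{k_i}=0\}$. For $v=t$, changing the value of $x_{k_i}$ shows that $a$ times the size of class $i$ equals $c\,|\{x\in S_i:x_{k_i}>c\}|$. Thus
\[ D_{t+1}+aD_t=c\sum_{i=1}^m|S_i| . \]
A file has $c|\Omega_t|$ symbols, so by \eqref{eq:count} the message has the size of $\rho(t,m)$ files.

If $t$ is not an integer, treat the two parts of the library separately. The message sizes add, and so do the dimensions of the spaces $U$, whose direct sum satisfies Lemma \ref{lem:alpha} by the same argument. Finally, place the message in $\lceil F\rho(t,m)\rceil$ packets and apply an MDS code with $2\delta_2$ redundant packets. By Lemma \ref{lem:erase} the scheme corrects $\cE_{\delta_1,\delta_2}$.
\end{IEEEproof}

The lower bound used one fixed pattern of $a$ erasures in each cache. After renumbering the packets it applies to any such pattern. So a server that was told the pattern would need just as many transmissions.

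\subsection{Average Rate and Peak Rate}
We now compare $\cM_{\text{I}}$ with all uncoded prefetching schemes. The proof extends the averaging argument of \cite{WTP,YMA} by also averaging over erasures.

\begin{thm}\label{thm:conv}
Let $\cM$ be any uncoded prefetching, with any $s$ and $q$, and let $1\le m\le\min\{N,K\}$. The mean of $n^*(\cM,\bd,\cE_{\delta_1,\delta_2})$ over the demands with $N_e(\bd)=m$ is at least $F\rho(t,m)+2\delta_2$.
\end{thm}
\begin{IEEEproof}
Fix such a demand, with leaders $k_1,\ldots,k_m$, and erase $a$ packets from each cache. For each $i$, mark the symbols of $X_{d_{k_i}}$ that lie in no surviving packet of $k_1,\ldots,k_i$. Let $\mu$ be the number of marked symbols. As in the previous proof, if $\mu>0$ then the libraries supported on the marked symbols satisfy Lemma \ref{lem:alpha}, and
\begin{equation}\label{eq:mu}
n^*(\cM,\bd,\cE_{\delta_1,\delta_2})\ge 2\delta_2+\mu/s .
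\end{equation}
Since $a\ge1$ and no cache repeats a symbol, some erasure pattern has $\mu>0$. Hence $n^*>2\delta_2$, and \eqref{eq:mu} also holds for patterns with $\mu=0$.

Apply independent uniform permutations of the users and of the files to the demand and its leaders. Erase an independent uniform $a$-set of packets in each cache. The file requested by the $i$th leader is then uniform on $[N]$ and independent of the sequence of leaders. A symbol stored by exactly $\tau$ users survives at none of the first $i$ leaders with probability equal to the inner sum in \eqref{eq:rho}. So $\mathbb{E}[\mu]/s$ is $F$ times the mean of $\rho(\tau,m)$ over all symbols of the library.

That inner sum is also the probability that a uniform $\tau$-subset of $[K]$ misses a random set $A\subseteq[i]$, which contains each element independently with probability $1-h$. It therefore equals
\[ \mathbb{E}\left[\binom{K-\tau}{|A|}\Big/\binom{K}{|A|}\right], \]
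which is convex and nonincreasing on the integers $0\le\tau\le K$. The mean of $\tau$ over all symbols is at most $KL/(NF)=t$. Jensen's inequality gives $\mathbb{E}[\mu]/s\ge F\rho(t,m)$. This proves the bound on each orbit of demands, and hence on their union.
\end{IEEEproof}

\begin{cor}\label{cor:rates}
For $\cE_{\delta_1,\delta_2}$ with $\delta_1\ge1$, the minimum peak rate over all uncoded prefetching schemes, packet sizes and fields is
\[ \frac{\lceil F\rho(t,\min\{N,K\})\rceil+2\delta_2}{F}. \]
The minimum average rate is at least $\mathbb{E}_{\bd}[\rho(t,N_e(\bd))]+2\delta_2/F$, and the average rate of $\cM_{\text{I}}$ exceeds this by less than $1/F$ for large $q$.
\end{cor}
\begin{IEEEproof}
Combine Theorems \ref{thm:int} and \ref{thm:conv}, noting that lengths are integers and that $\rho(t,m)$ increases with $m$.
\end{IEEEproof}

\begin{exmp}
Let $N=K=100$, $M=50$ and $\delta_2=0$, with $F$ large. Let $5\%$ of each cache be in error, so that $h=0.1$. By \eqref{eq:closed} the peak rate rises from $0.980$ without errors to $1.200$.

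The interleaving matters. Suppose the same symbols are cached, but each packet comes from a single file. Then $a$ erasures remove ten whole files from every cache, and the peak rate is at least $10$.

Corollary \ref{cor:rates} does not extend to coded prefetching. If $\delta_1$ is known at placement time, each user can store $45$ files' worth of data under an MDS code. This gives rate $55/46\approx1.196$.
\end{exmp}

\section{A Delivery Scheme for General Error Sets}\label{sec:gen}
For a general error set, one user may have a damaged cache and a clean link, while another has the reverse. The next scheme serves both with the same transmissions. Its subfiles are indexed by a grid, as in \cite{YCTC}. The way it adapts to the number of surviving packets is analogous to the repair of array codes from a variable number of helpers \cite{YeB}.

\begin{thm}\label{thm:rateless}
Let $Q=NF$, $s=Q^K$ and $q\ge Q(F+n)$. There is an uncoded prefetching, and for each demand a delivery of length $n$, such that every user can decode from any $c$ of its cached packets and any $r$ transmissions whenever
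\[ \frac cF\Big(1+\frac rF\Big)\ge N . \]
\end{thm}
\begin{IEEEproof}
Split each file into subfiles $X_{i,x}$, $x\in[Q]^K$, of $F$ symbols each. For $l\in[L]$, packet $l$ of user $k$ consists of all $X_{i,x}$ with $x_k=l$. It has $NFQ^{K-1}=s$ symbols.

Fix a systematic MDS code of dimension $QF$, with $nQ$ parity coordinates labelled by $[n]\times[Q]$. A $k$-line is a set of $Q$ indices that agree outside coordinate $k$. Encode the $QF$ symbols of $X_{d_k}$ on the $k$-line through $x$, and let $p_k(j,x)$ be the parity symbol labelled $(j,x_k)$. Transmission $j$ is the packet
\[ \Big(\sum_{k=1}^K p_k(j,x)\Big)_{x\in[Q]^K}. \]
Suppose user $k$ has its packet $x_k$ and transmission $j$. For $k'\ne k$, coordinate $k$ is constant on the $k'$-line through $x$, so this packet determines $p_{k'}(j,x)$. The user thus obtains $p_k(j,x)$. On each $k$-line it collects $cF$ systematic symbols and $cr$ distinct parity symbols. These determine the codeword when $c(F+r)\ge QF$.
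\end{IEEEproof}

\begin{cor}\label{cor:gen}
Let $\cE$ be any error set with $a_0<L$. The scheme of Theorem \ref{thm:rateless} corrects $\cE$ with length
\[ n_{\cE}=\max_{(a,b)\in\cE^+}
\Big\{\Big\lceil\frac{NF^2}{L-a}\Big\rceil-F+b\Big\}. \]
Let $K\ge2$ and $t_0=K(L-a_0)/(NF)$, and suppose another scheme corrects $\cE$ with peak length $n'$. Then
\[ n_{\cE}<(1+1/t_0)\,n'+1 \]
in each of these cases:
\begin{enumerate}
\item $N\ge K$ and the other scheme has uncoded prefetching;
\item $N\ge K^2$ and $t_0\ge K/2$, with no restriction on the other scheme.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
The first claim follows from Lemma \ref{lem:erase}. For the second, fix $(a,b)\in\cE^+$ and put $\tau=K(L-a)/(NF)$, so that $t_0\le\tau<K$. Deleting $a$ packets from each cache and $b$ transmissions from the other scheme leaves an error-free scheme. Lemma \ref{lem:known} gives $n'-b\ge F(K-\tau)/(\tau+1)$. The term of $n_\cE$ for $(a,b)$ is less than $F(K-\tau)/\tau+b+1$, which is at most $(1+1/\tau)n'+1$.
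\end{IEEEproof}

A concatenated scheme must pay for the worst cache and the worst link together, whereas $n_\cE$ pays only for combinations that can occur. The last theorem shows that the difference can be a factor approaching two, and that scalar linear codes cannot recover it.

\begin{thm}\label{thm:gap}
Let $K\ge8$ be even, $N=K^2$, $F=K$ and $M=N-1$. Put $\delta_1=(N-2)F/4$ and $\delta_2=F/2$, and let $\cE=\cE_{\delta_1,0}\cup\cE_{0,\delta_2}$, so that each user sees errors in only one phase. The least peak length over all schemes, packet sizes and fields is $K+1$. Every concatenated scheme and every scalar linear scheme has peak length at least $2K-2$.
\end{thm}
\begin{IEEEproof}
Here $L-a_0=NF/2$ and $b_0=K$. The maximal elements of $\cE^+$ are $(2\delta_1,0)$, $(\delta_1,\delta_2)$ and $(0,2\delta_2)$. Their terms in $n_\cE$ are
\[ F,\qquad \Big\lceil\frac{4NF}{3N-2}\Big\rceil-\frac F2\le F,\qquad F+1 . \]
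So $n_\cE=K+1$. Conversely, since $L<NF$, some two libraries give user 1 the same cache. Let this user request a file in which they differ. Lemma \ref{lem:alpha} shows that the length exceeds $b_0=K$.

From a concatenated scheme we can delete $a_0$ cached packets and $b_0$ transmissions together. This leaves an error-free scheme with cache size $N/2$. By Lemma \ref{lem:known}, the original peak length is at least $K+K^2/(K+2)>2K-2$.

For scalar linear schemes we use a form of the Singleton bound. Let $\phi:V\to\Fq^{\ell}$ be linear, and let $\psi$ be a nonzero linear map on $V$ such that $\psi(v)\ne0$ implies $|\phi(v)|>e$. Then
\begin{equation}\label{eq:sing}
\operatorname{rank}\phi\le\ell-e .
\end{equation}
Indeed, $\psi$ factors through the image of $\phi$. This image has a systematic basis, whose members have weight at most $\ell-\operatorname{rank}\phi+1$, and $\psi$ is nonzero on one of them.

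Suppose a scalar linear scheme has peak length $n\le2K$, and pad all its deliveries to this length. Let $Y_k$ and $T_\bd$ be its cache and delivery maps. Consider a library $X$ with $X_{d_k}\ne0$. By Lemma \ref{lem:erase}, $T_\bd X=0$ implies $|Y_kX|>a_0$, and $Y_kX=0$ implies $|T_\bd X|>b_0$.

Take one demand with distinct requests. Since $n\le2F$, its transmissions alone determine at most two files. So there are $K-2$ users whose requested files do not vanish identically on $\ker T_\bd$. For these users, \eqref{eq:sing} with $V=\ker T_\bd$ gives
\[ \operatorname{rank}Y_k\le L-a_0+n\le (N/2+2)F . \]
Keep only these users, and now let $\bd$ be any demand. For each of them, either the cache determines the requested file, or \eqref{eq:sing} with $V=\ker Y_k$ gives $\dim T_\bd(\ker Y_k)\le n-b_0$. Over a sufficiently large extension field, one $(n-b_0)\times n$ matrix is injective on all of these spaces. Composing $T_\bd$ with it preserves decodability.

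We have obtained an error-free scheme with $K-2$ users, cache size $N/2+2$ and rate $(n-K)/K$. Its parameter $\tau=(K-2)(1/2+2/K^2)$ is at least $(K-2)/2$ and satisfies $\tau+1\le K/2+2/K$. Lemma \ref{lem:known} gives
\[ n\ge\frac{K(K-1)}{\tau+1}\ge 2K-2-\frac{8(K-1)}{K^2+4}>2K-3 . \]
Hence $n\ge2K-2$.
\end{IEEEproof}

\section{Conclusion}
We determined the cost of cache errors for CFL prefetching under separate or shared error bounds, and for uncoded prefetching under separate bounds. With separate bounds, an outer MDS code remains optimal for the link in both cases. When errors can move between the phases, concatenation need not be optimal. The schemes use large fields, and those of Sections \ref{sec:unc} and \ref{sec:gen} use packets whose size can be exponential in $K$. Small packets are not treated here, and the exact rate for uncoded prefetching under a shared bound remains open.

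\end{document}
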